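\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\title{Learning After Collapse: The Critical Stepsize $1/\sqrt t$\\ of SGD in Homogeneous Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work justifies the stepsize $1/\sqrt t$ for homogeneous networks trained with the perceptron loss on noisy labels, assuming that the loss stays away from zero on the unit sphere. A multilayer network, however, attains zero loss by collapsing its output layer. We ask whether the collapsed network still learns. We show that it does, with time measured by $\sum_t\eta_t^2$ instead of $\sum_t\eta_t$. For networks with non-degenerate features, this gives a multi-pass bound on the zero-one generalization gap that grows with $\exp(C\sum_t\eta_t^2)$. It also makes $1/\sqrt t$ a sharp threshold for feature learning. A two-layer network with one linear neuron recovers a noisy halfspace almost surely if $\sum_t\eta_t^2=\infty$, and almost surely fails otherwise. The same threshold governs wide linear networks of every depth.
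\end{abstract}

\section{Introduction}

Classical theory asks the stepsizes of stochastic gradient descent (SGD) to decay quickly. Stochastic approximation assumes $\sum_t\eta_t^2<\infty$ \citep{rm}. Stability bounds for smooth non-convex losses contain a factor $\exp(C\sum_t\eta_t)$, which calls for $\eta_t=O(1/t)$ \citep{hrs}. The schedule $1/\sqrt t$ meets neither requirement.

\citet{ma} propose an explanation based on homogeneity. They train a three-homogeneous network $\Phi$ on noisy labels with the perceptron loss $\max\{0,-Y\Phi\}$. The weights shrink, and a stepsize of order $\Omega(1/\sqrt t)$ acts on their direction as a stepsize $1/t$. The argument needs the population loss to have a positive minimum on the unit sphere. This fails whenever
\begin{equation}\label{eq:net}
\Phi(w;X)=\ip{a}{\phi(\theta;X)},\qquad w=(a,\theta),
\end{equation}
that is, whenever a linear output layer sits on trainable hidden layers. Every point with $a=0$ has zero loss, and label noise pulls SGD towards such points.

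One might expect training to end there. The loss is globally minimal whatever the hidden weights are, so gradient flow is at rest. But a classifier uses only the sign of $\Phi$, which is still defined when $a$ is tiny. This leads to our question:
\begin{center}
\emph{Does a network keep learning after its output layer has collapsed, and for which stepsizes?}
\end{center}
The answer singles out $1/\sqrt t$ from both sides. Among power schedules, it is the slowest decay for which our generalization bound is polynomial in time. It is also the fastest decay that learns features.

\subsection{The Results in More Detail}

Write $\tau_T=\sum_{t<T}\eta_t^2$, and let $n$ be the sample size.
\begin{itemize}
\item \textbf{Generalization} (Theorem~\ref{thm:main}). Start the output layer at zero. The hidden weights follow an ordinary differential equation in the time $\tau$. While its solution has non-degenerate features, the training and test errors of multi-pass SGD satisfy
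\[
\E\max_{t\le T}|\err(w_t)-\widehat{\err}(w_t)|\le Ce^{C\tau_T}\Big(\eta_0+\sqrt{\tfrac{\log n}{n}}\Big).
\]
The constant depends on the output width and a regularity constant, with no further dependence on the number of parameters. The result covers LeakyReLU networks of any depth with non-increasing widths.
\item \textbf{A zero-one law for learning} (Theorem~\ref{thm:law}). Consider $\Phi=a\ip{\theta}{X}$ and a halfspace whose labels are flipped with probability $p$. The neuron aligns with the halfspace with probability one if $\tau_\infty=\infty$, and with probability zero otherwise. In the first case the long-run test error is exactly $2p(1-p)$.
\item \textbf{Width and depth} (Theorem~\ref{thm:wide} and Corollary~\ref{cor:sep}). Consider a randomly initialized linear network of fixed depth, input dimension $d$ and width $\sqrt d\ll m\ll d$, with small stepsizes decaying as $t^{-\alpha}$. For $\alpha\le1/2$, its features capture the halfspace up to an error exponentially small in $m$. For $1/2<\alpha\le1$, it stays near chance level forever.
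\end{itemize}
Thus the square-summability that usually guarantees convergence is here what prevents learning.

\textbf{Proof Ideas.} After collapse, the rescaled output layer $a_t/\eta_t$ behaves like a linear perceptron with unit stepsize, which is an ergodic Markov chain. The gradient of the hidden layers is proportional to $a_t$, so their steps have size $\eta_t^2$. The stationary law of the chain is biased towards the labels, and this bias trains the features. To control several passes we compare SGD with the deterministic averaged path, so concentration is needed only along one curve.

\subsection{Related Works}

\begin{table}[t]
\centering\small
\caption{Multi-pass generalization bounds for non-convex SGD. The last column gives the stepsize for which the bound is polynomial in $T$.}\label{tab}
\begin{tabular}{llll}
\toprule
&Main condition&Metric&Stepsize\\\midrule
\citet{hrs}&smooth loss&loss&$O(1/t)$\\
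\citet{ma}&positive loss on the sphere&loss&$\Omega(1/\sqrt t)$ in mean, adaptive\\
Theorem~\ref{thm:main}&$a_0=0$, regular features&zero-one error&$1/\sqrt t$, deterministic\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Generalization of Non-convex SGD.} Table~\ref{tab} lists the closest bounds. For general smooth losses and constant stepsizes, the exponential growth of the stability bound cannot be removed \citep{zhang}. Larger stepsizes are known to be stable for shallow smooth networks that are wide enough to be nearly convex \citep{rk}. Our argument uses neither near-convexity nor smoothness of the loss.

\textbf{Motion Along Minimizers.} The time scale $\eta^{-2}$ is known for noisy gradient descent near the minimizers of a smooth loss \citep{blanc,lwa,shalova}, and for deterministic descent on the square root of such a loss \citep{alp}. There the drift is expressed through the Hessian, and it selects among models that already fit the data. \citet{ddj} and \citet{borkar} study SGD near a manifold of non-smoothness. In our problem the gradient along that manifold is zero, the Hessian does not exist, and the minimizers carry no information about the labels. All feature learning comes from the second-order motion.

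\textbf{The Noisy Perceptron.} The linear perceptron need not reach the best classifier under noise \citep{bss}. It matches moments instead \citep{gelfand}. In one dimension it is an oscillating random walk, whose stationary law is due to \citet{borovkov}; see also \citet{vysotsky}. We use these ideas, together with the Poisson-equation method of \citet{bmp} and an escape argument in the style of \citet{pemantle}. Noisy halfspaces are easy to learn by other means; our subject is what this particular algorithm does.

\section{Collapse}

\textbf{Networks and Algorithm.} Let $(X,Y)\in\R^d\times\{\pm1\}$, and consider \eqref{eq:net} with $a\in\R^m$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. Put
\[
Z_\theta=Y\phi(\theta;X),\qquad J_\theta a=\nabla_\theta\ip{a}{Z_\theta},\qquad I(a,\theta)=\mathbf 1\{\ip{a}{Z_\theta}\le0\}.
\]
At a kink of an activation, $J_\theta$ uses a fixed one-sided derivative. A tie counts as a mistake, as in the classical perceptron. From a deterministic initial point, SGD on the perceptron loss is
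\begin{equation}\label{eq:sgd}
a_{t+1}=a_t+\eta_tI_tZ_t,\qquad \theta_{t+1}=\theta_t+\eta_tI_tJ_ta_t.
\end{equation}
Here $I_t,Z_t,J_t$ are evaluated at $w_t$, on an example drawn uniformly with replacement from an i.i.d.\ sample of size $n\ge2$. The case $n=\infty$ means a fresh example at each step. Let $\widehat\E$ be the sample average. The test and training errors are $\err(w)=\E I(a,\theta)$ and $\widehat\err(w)=\widehat\E I(a,\theta)$.

\textbf{The Averaged Flow.} For fixed $\theta$, the \emph{perceptron chain} on $\R^m$ moves from $\xi$ to
\[
\xi^+=\xi+I(\xi,\theta)Z_\theta,
\]
using a fresh example. Call its kernel $P_\theta$. Under Assumption~\ref{as:feat} below, it has a unique stationary law $\pi_\theta$ (Lemma~\ref{lem:erg}). With $\xi\sim\pi_\theta$ independent of the example, define
\begin{equation}\label{eq:flow}
F(\theta)=\E[I(\xi,\theta)J_\theta\xi],\qquad \cR(\theta)=\E I(\xi,\theta).
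\end{equation}
The \emph{averaged flow} is the solution of $\frac{d}{d\tau}\bar\theta=F(\bar\theta)$ with $\bar\theta(0)=\theta_0$.

\section{Generalization After Collapse}

\subsection{Assumptions}

\begin{assumption}[Regular Features]\label{as:feat}
There are a set $U$ of hidden weights and a constant $D\ge1$ such that, for all $\theta,\theta'\in U$:
\begin{enumerate}
\item $|Z_\theta|\le D$, $\|J_\theta\|\le D$ and $|Z_\theta-Z_{\theta'}|\le D|\theta-\theta'|$ for every example;
\item $\E\sup\{\|J_{\theta''}-J_\theta\|:\theta''\in U,\ |\theta''-\theta|\le r\}\le Dr$ for $0<r\le1$;
\item $Z_\theta$ has a density that is at most $D$ everywhere and at least $1/D$ on $\{|z|\le1/D\}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Schedule]\label{as:step}
The stepsizes are deterministic, positive and non-increasing, and $1/\eta_{t+1}\le1/\eta_t+D$.
\end{assumption}

Assumption~\ref{as:step} admits $\eta_t=\bar\eta(t+t_0)^{-\alpha}$ for $0\le\alpha\le1$, $t_0\ge1$ and $D\ge1/\bar\eta$. Assumption~\ref{as:feat} holds for the following $H$-homogeneous networks.

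\begin{proposition}[LeakyReLU Networks]\label{prop:nets}
Let $\phi=\sigma(W_{H-1}\cdots\sigma(W_1X))$, where $\sigma$ is a LeakyReLU with slope in $(0,1]$. Suppose $X$ is bounded and has a bounded density that is bounded below near the origin. Suppose also that $\Prob(Y=1\mid X)\ge p>0$. Then Assumption~\ref{as:feat} holds on every compact set of weights with full row rank.
\end{proposition}

In this section, $C$ depends only on $m$ and $D$. We first record that the output layer collapses and that the hidden layers then slow down.

\begin{proposition}[Collapse]\label{prop:collapse}
Let $n=\infty$, let Assumption~\ref{as:feat} hold, and let $\nu$ be the exit time of $\theta_t$ from $U$. For any $a_0$ and any deterministic stepsizes,
\[
\E\sum_{t<T\wedge\nu}\big(\eta_t|a_t|+|\theta_{t+1}-\theta_t|\big)\le C(|a_0|^2+\tau_T).
\]
\end{proposition}

\subsection{Generalization in the Squared Clock}

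\begin{theorem}[Generalization After Collapse]\label{thm:main}
Let Assumptions~\ref{as:feat} and~\ref{as:step} hold, and let $a_0=0$. Suppose the averaged flow exists on $[0,\tau_T]$ and the $1/D$-neighborhood of its path lies in $U$. Then each of
\begin{gather*}
\E\max_{t\le T}|\err(w_t)-\widehat\err(w_t)|,\qquad
\E\Big[1\wedge\max_{t\le T}|\theta_t-\bar\theta(\tau_t)|\Big],\\
\E\Big[1\wedge\Big|\sum_{t<T}\eta_t^2\err(w_t)-\int_0^{\tau_T}\cR(\bar\theta(\tau))\,d\tau\Big|\Big]
\end{gather*}
is at most $Ce^{C\tau_T}(\eta_0+\delta_n)$, where $\delta_n=\sqrt{\log n/n}$ and $\delta_\infty=0$.
\end{theorem}

\textbf{Remark: The Stepsize $1/\sqrt t$.} For $\eta_t=\bar\eta/\sqrt{t+n}$, the bound has order $(1+T/n)^{C\bar\eta^2}\delta_n$. It therefore permits polynomially many epochs while the flow remains in $U$. For the same schedule, the factor $\exp(C\sum_t\eta_t)$ is exponential in $\sqrt n$ after one epoch.

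\textbf{Remark: The Regular Region.} The condition on the path concerns a deterministic curve. In Proposition~\ref{prop:nets}, it holds for a positive time from every full-rank initialization. For a normalized neuron $\phi=\ip{\theta}{X}/|\theta|$ on the same data, it holds forever, because the flow preserves $|\theta|$. In general, $D$ may deteriorate along the flow.

\textbf{Remark: The Clock Is Exact.} Suppose $\Phi$ is $H$-homogeneous with $H\ge2$. Euler's identity and the stationarity of $|\xi|^2$ give $\ip{\theta}{F(\theta)}=-\frac{H-1}{2}\E[I|Z_\theta|^2]<0$. Hence the averaged flow is never at rest.

\subsection{A Scalar Output Weight}

The case $m=1$ includes networks whose last layer is weight-normalized, with $a$ as the gain. Here the flow is explicit for arbitrary hidden layers.

\begin{proposition}[Closed Form]\label{prop:closed}
Let $m=1$ and $\theta\in U$, and write $Z=Z_\theta$ and $Z_\pm=\max\{\pm Z,0\}$. Then
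\[
F(\theta)=\frac{\E Z_+^2\;\E[J_\theta;Z<0]-\E Z_-^2\;\E[J_\theta;Z>0]}{2\E|Z|},\qquad
\cR(\theta)=\frac12-\frac{\E Z\;\E\sign Z}{2\E|Z|}.
\]
In particular, if $p\le\Prob(Y=1\mid X)\le1-p$, then $\cR(\theta)\ge2p(1-p)$.
\end{proposition}

For labels flipped with probability $p$, the value $2p(1-p)$ is the limiting error of the nearest-neighbor rule \citep{ch}. We next determine when SGD attains it.

\section{Learning After Collapse}\label{sec:learn}

Throughout this section, $d\ge2$ and $X$ is uniform on the ball of radius $\sqrt{d+2}$, so that its covariance is the identity. The label is $\sign\ip{v_*}{X}$ for a unit vector $v_*$, flipped independently with probability $p\in(0,1/2)$. Put $\mu=1-2p$.

\subsection{A Zero-One Law}

\begin{theorem}[The Critical Stepsize]\label{thm:law}
Let $\Phi=a\ip{\theta}{X}$ and $n=\infty$. Let Assumption~\ref{as:step} hold, with $\sum_t\eta_t^4<\infty$. There is $\eta_*=\eta_*(d,p,D)>0$ such that the following holds almost surely whenever $\eta_0\le\eta_*$, $\theta_0\ne0$ and $|a_0|\le\eta_*|\theta_0|$.

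The overlap $x_t=\ip{v_*}{\theta_t}/|\theta_t|$ converges to a limit $x_\infty$, and
\[
\lim_{T\to\infty}\frac1T\sum_{t<T}\err(w_t)=\frac12-\frac{\mu^2}{\pi}\,x_\infty\arcsin x_\infty .
\]
\begin{enumerate}
\item If $\sum_t\eta_t^2=\infty$, then $|x_\infty|=1$ and the limiting error is $2p(1-p)$.
\item If $\sum_t\eta_t^2<\infty$, then $|x_\infty|<1$ and the limiting error is strictly larger.
\end{enumerate}
\end{theorem}

The threshold resolves logarithms: the decay $1/\sqrt{t\log t}$ learns the halfspace, and the decay $1/(\sqrt t\log t)$ does not. In the first case, the remaining excess error comes from the output weight, which has the wrong sign a fraction $p$ of the time.

\subsection{Learning Beyond One Neuron}

Let $H\ge2$ and $\phi=W_{H-1}\cdots W_1X$, where $W_1\in\R^{m\times d}$, $m<d$, and the other matrices are $m\times m$. Let $s(\theta)$ be the squared norm of the projection of $v_*$ onto the row space of $W_1$. For full-rank weights, the best output layer has test error
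\begin{equation}\label{eq:readout}
p+\frac{\mu}{\pi}\arccos\sqrt{s(\theta)}.
\end{equation}

\begin{theorem}[Deep Linear Networks]\label{thm:wide}
There is $K=K(p)$ with the following property. Suppose every $W_j$ initially has orthonormal rows, and $m\,s(\theta_0)\ge KH$. Then the averaged flow exists and has full-rank layers for $0\le\tau\le\tau_*:=1/(KH)$. On this interval,
\[
1-s(\bar\theta(\tau))\le me^{-m\tau/K},\qquad
\cR(\bar\theta(\tau))\le p+\sqrt{p+1-s(\bar\theta(\tau))}.
\]
\end{theorem}

\begin{corollary}[Separation at $1/\sqrt t$]\label{cor:sep}
Fix a network as in Theorem~\ref{thm:wide}, with $a_0=0$. Let $\eta_t=\bar\eta(t+t_0)^{-\alpha}$, where $\bar\eta>0$ and $0<\alpha\le1$. The following hold as $t_0,n\to\infty$, where $o_P(1)$ tends to zero in probability.
\begin{enumerate}
\item If $\alpha\le1/2$ and $T$ is the last time with $\tau_T\le\tau_*$, then
\begin{align*}
1-s(\theta_T)&\le me^{-m/(K^2H)}+o_P(1),\\
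\frac1{\tau_T}\sum_{t<T}\eta_t^2\err(w_t)&\le p+\sqrt{p+K^2H(1+\log m)/m}+o_P(1).
\end{align*}
\item If $\alpha>1/2$, then $\sup_{t\ge0}|s(\theta_t)-s(\theta_0)|=o_P(1)$.
\end{enumerate}
\end{corollary}

For a uniformly random row space and large $m$, the value $s(\theta_0)$ concentrates at $m/d$. The hypothesis therefore holds when $H$ is fixed and $\sqrt d\ll m\ll d$. By \eqref{eq:readout}, the second case then leaves the network near error $1/2$ at all times, even though $\sum_t\eta_t=\infty$. The first case produces features on which a linear classifier is nearly Bayes optimal.

\section{Conclusion}

Under the perceptron loss, collapse of the output layer replaces the stepsize of the hidden layers by its square. This makes $1/\sqrt t$ the counterpart of $1/t$, both in the generalization bound and in the condition for learning. Our results assume a zero or small initial output layer. The almost sure law is proved for one neuron, and the result for wide networks is a finite-time statement. Intermediate widths, and the long-time behavior of the averaged flow for nonlinear networks, remain open.

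\appendix
\section{Technical Lemmas}

\subsection{Notations and Basic Estimates}

Unless stated otherwise, the positive constants $c,C$ depend only on $m,D$ and may change between lines. Suprema are taken to be measurable. We write $\E_t$ for expectation given the sample and the first $t$ steps. Put
\[
\hat\xi=\xi/|\xi|,\quad \hat0=0,\qquad \rho(\xi,\xi')=|\xi-\xi'|+|\hat\xi-\hat\xi'|,\qquad V(\xi)=e^{\varepsilon|\xi|},
\]
where $\varepsilon=\varepsilon(m,D)>0$ is sufficiently small.

Let $g(\xi,\theta)$ be a vector-valued function of the example. Define $\osc_rg(\xi,\theta)$ as the supremum of $|g(\xi',\theta')-g(\xi,\theta)|$ over $\rho(\xi,\xi')+|\theta-\theta'|\le r$ with $\theta'\in U$. Call $g$ \emph{admissible} if
\[
|g(\xi,\theta)|\le CV(\xi),\qquad \E\osc_rg(\xi,\theta)\le CV(\xi)\,r\qquad(\theta\in U,\ 0<r\le1).
\]
Assumption~\ref{as:feat} gives a constant $\lambda=\lambda(m,D)>0$ and the estimates
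\begin{gather}
\E\ip{u}{Z_\theta}_-\ge2\lambda\quad\text{for }|u|=1,\label{eq:floor}\\
\E\osc_rI\le Cr,\qquad \Prob\big(I(\xi,\theta)\ne I(\xi',\theta)\big)\le C|\hat\xi-\hat\xi'|,\label{eq:flip}\\
\E\sup\{\rho(y,\xi+Z_\theta):|y-\xi-Z_\theta|\le r\}\le Cr.\label{eq:angle}
\end{gather}
The lower density bound gives \eqref{eq:floor}. For \eqref{eq:flip} with $r<1$, a change of $I$ requires $\xi\ne0$ and $|\ip{\hat\xi}{Z_\theta}|\le Dr$, and this slab has probability at most $Cr$. For \eqref{eq:angle} with $m\ge2$, use $|\hat y-\hat z|\le2|y-z|/|z|$ and $\E|\xi+Z_\theta|^{-1}\le C$. For $m=1$, the sign can change only if $|\xi+Z_\theta|\le r$.

Consequently $I$, $\E I$, $\ip{\hat\xi}{Z_\theta}_-$ and $IJ_\theta\xi$ are admissible. The lemmas below use only the inequalities in Assumption~\ref{as:feat}. They do not require $U$ to be open or $J_\theta$ to be a Jacobian.

\subsection{The Perceptron Chain}

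\begin{lemma}[Ergodicity]\label{lem:erg}
For $\theta\in U$, the kernel $P_\theta$ has a unique stationary law $\pi_\theta$, with $\pi_\theta V\le C$ and $\pi_\theta(\{0\})=0$. If $|f|\le V$, then $|P_\theta^jf-\pi_\theta f|\le Ce^{-cj}V$.
\end{lemma}

\begin{proof}
\emph{Drift.} Consider any law with $|Z|\le D$ and $\E\ip{u}{Z}_-\ge\lambda$ for all unit $u$. For $\xi\ne0$,
\[
|\xi^+|\le|\xi|-\ip{\hat\xi}{Z}_-+D^2/(2|\xi|).
\]
So $|\xi^+|-|\xi|+\lambda/4$ is bounded by $2D$ in absolute value, and has mean at most $-\lambda/4$ when $|\xi|\ge D^2/\lambda$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain for small $\varepsilon$
\begin{equation}\label{eq:drift}
\E\, e^{k\varepsilon(|\xi^+|+\lambda/4)}\le(1-c)V(\xi)^k+C\qquad(\xi\in\R^m,\ k=1,2,4).
\end{equation}

\emph{Minorization.} Let $r=1/D$. The measure $P_\theta(\xi,\cdot)$ dominates $1/D$ times Lebesgue measure on $\{y:|y-\xi|\le r,\ \ip{\xi}{y}\le|\xi|^2\}$. This set contains:
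\begin{itemize}
\item the ball of radius $r/4$ about $\xi-r\hat\xi/2$, if $|\xi|>r/2$;
\item half of the annulus $\{r/4\le|y|\le r/2\}$, if $|\xi|\le r/2$;
\item the ball $\{|y|\le r/4\}$, if $\xi$ lies in that annulus.
\end{itemize}
The first move lowers the norm by at least $r/4$, and the second can be repeated. Hence, for $|\xi|\le R$ and $k=\lceil4R/r\rceil+2$, the measure $P_\theta^k(\xi,\cdot)$ dominates $c(R,m,D)$ times the uniform law on $\{|y|\le r/4\}$.

\emph{Conclusion.} We use Harris' theorem in the form of \citet{hm}. Suppose a kernel $P$ satisfies $PV\le\gamma V+b$ with $\gamma<1$. Suppose also that $P(\xi,\cdot)$ dominates a fixed measure of mass $c_0>0$ whenever $V(\xi)\le R'$, for some $R'>2b/(1-\gamma)$. Then $P$ has a unique stationary law and converges to it geometrically in the $V$-weighted supremum norm, with constants depending only on $\gamma,b,R',c_0$.

By \eqref{eq:drift}, all powers of $P_\theta$ satisfy the drift condition with common $\gamma,b$. We may thus choose $R$, then $k$, and apply the theorem to $P_\theta^k$. Uniqueness and $P_\theta V\le CV$ transfer the result to $P_\theta$. Vector-valued $f$ are handled by testing against unit vectors. Finally, $P_\theta(\xi,\{0\})=0$ for every $\xi$.
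\end{proof}

\begin{lemma}[Corrector]\label{lem:cor}
Let $g$ be admissible. Put $\bar g_\theta(\xi)=\E g(\xi,\theta)$ and $F_g(\theta)=\pi_\theta\bar g_\theta$. Then $F_g$ is bounded by $C$ and is $C$-Lipschitz on $U$. There is a deterministic function $h$ such that $|h_\theta|\le CV$,
\begin{equation}\label{eq:hlip}
|h_\theta(\xi)-h_{\theta'}(\xi')|\le C\big(V(\xi)+V(\xi')\big)\big(\rho(\xi,\xi')+|\theta-\theta'|\big),
\end{equation}
and $\Psi(\xi,\theta):=g(\xi,\theta)+h_\theta(\xi^+)-h_\theta(\xi)$ is admissible with $\E\Psi(\xi,\theta)=F_g(\theta)$.
\end{lemma}

\begin{proof}
Let $f_j=P_\theta^j\bar g_\theta-F_g(\theta)$ and $h_\theta=\sum_{j\ge0}(f_j-f_j(0))$. Lemma~\ref{lem:erg} gives $|f_j|\le M_jV$ with $M_j=Ce^{-cj}$. Hence $|h_\theta|\le CV$ and $h_\theta-P_\theta h_\theta=\bar g_\theta-F_g(\theta)$. The latter is the formula for $\E\Psi$.

\emph{Regularity in $\xi$.} Write $\bar V=V(\xi)+V(\xi')$. Suppose
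\[
|f_j(\xi)-f_j(\xi')|\le\bar V\big(A_j|\xi-\xi'|+B_j|\hat\xi-\hat\xi'|\big).
\]
This holds for $j=0$ with $A_0=B_0=C$. Let $q$ be the density of $Z_\theta$. Let $q_0=D^{-1}\mathbf 1\{|z|\le1/D\}\le q$, and call its mass $2q_*$. With $I=\mathbf 1\{\ip{\xi}{z}\le0\}$,
\[
f_{j+1}(\xi)=\int f_j(\xi+z)\,Iq_0\,dz+\int f_j(\xi+Iz)\,(q-Iq_0)\,dz .
\]
Compare this at nonzero $\xi$ and $\xi'$, with indicators $I$ and $I'$. The first terms integrate $f_j/D$ over two half-balls whose symmetric difference has volume at most $C\rho(\xi,\xi')$. They differ by at most $CM_j\bar V\rho(\xi,\xi')$. By \eqref{eq:flip}, the same bound covers the set $\{I\ne I'\}$ in the second terms.

On $\{I=I'\}$ the two weights coincide and have mass at most $1-q_*$. There we apply the induction hypothesis, using \eqref{eq:angle} where $I=I'=1$. We can therefore take
\[
A_{j+1}=\zeta A_j+CB_j+CM_j,\qquad B_{j+1}=\zeta B_j+CM_j,\qquad \zeta=e^{\varepsilon D}(1-q_*)<1.
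\]
If exactly one of $\xi,\xi'$ is zero, then $|\hat\xi-\hat\xi'|=1$ and the term $CM_j$ suffices. Both sequences are summable, which proves \eqref{eq:hlip} for $\theta=\theta'$.

\emph{Regularity in $\theta$.} By this bound, \eqref{eq:flip} and \eqref{eq:angle}, we have $|(P_\theta-P_{\theta'})h_{\theta'}|\le CV|\theta-\theta'|$. The difference $\Delta=h_\theta-h_{\theta'}$ satisfies
\[
\Delta-P_\theta\Delta=\bar g_\theta-\bar g_{\theta'}+(P_\theta-P_{\theta'})h_{\theta'}-\big(F_g(\theta)-F_g(\theta')\big).
\]
Integrating against $\pi_\theta$ shows that $F_g$ is Lipschitz. The right side is thus bounded by $CV|\theta-\theta'|$ and has $\pi_\theta$-mean zero. Applying $P_\theta^j$ and summing gives $|\Delta-\pi_\theta\Delta|\le CV|\theta-\theta'|$. Since $\Delta(0)=0$, \eqref{eq:hlip} follows.

Admissibility of $\Psi$ now follows by treating a change of $I$ with \eqref{eq:flip}, and the remaining cases with \eqref{eq:hlip} and \eqref{eq:angle}.
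\end{proof}

\subsection{One Step of SGD}

Let $g$ be admissible with $|g|\le C(1+|\xi|)$. We consider recursions of the form
\begin{equation}\label{eq:rec}
\begin{gathered}
\xi_{t+1}=\kappa_t\xi_t^+,\qquad \theta_{t+1}=\theta_t+\eta_t^2g(\xi_t,\theta_t)+O(\eta_t^4|\xi_t|^2),\\
\kappa_t>0,\qquad|\kappa_t-1|\le C\big(\eta_t/\eta_{t+1}-1+\eta_t^2|\xi_t|\big).
\end{gathered}
\end{equation}
SGD has this form with $\xi_t=a_t/\eta_t$, $g=IJ_\theta\xi$ and $\kappa_t=\eta_t/\eta_{t+1}$. Put $V_t=V(\xi_t)$ and $u_t=\theta_t+\eta_t^2h_{\theta_t}(\xi_t)$.

\begin{lemma}[Corrected Step]\label{lem:step}
Under Assumption~\ref{as:step}, there is $a_*>0$ with the following property. Suppose $\eta_t\le a_*$, $\eta_t|\xi_t|\le a_*$, $\theta_t,\theta_{t+1}\in U$, and $\E_t\ip{u}{Z_t}_-\ge\lambda$ for all unit $u$. Then $V_{t+1}\le CV_t$ and
\begin{gather}
\E_tV_{t+1}^k\le(1-c)V_t^k+C\qquad(k=2,4),\label{eq:mom}\\
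u_{t+1}=u_t+\eta_t^2\Psi(\xi_t,\theta_t)+r_t,\qquad |r_t|\le CV_t^2(\eta_t^2-\eta_{t+1}^2+\eta_t^4).\label{eq:step}
\end{gather}
\end{lemma}

\begin{proof}
Since $\eta_t/\eta_{t+1}-1\le D\eta_t$, we have $|\kappa_t-1||\xi_t^+|\le Ca_*\le\lambda/4$ for small $a_*$. This gives $V_{t+1}\le CV_t$, and \eqref{eq:drift} gives \eqref{eq:mom}. Next,
\[
r_t=\eta_{t+1}^2h_{\theta_{t+1}}(\kappa_t\xi_t^+)-\eta_t^2h_{\theta_t}(\xi_t^+)+O(\eta_t^4|\xi_t|^2).
\]
Positive scaling preserves direction, so $\rho(\kappa_t\xi_t^+,\xi_t^+)=|\kappa_t-1||\xi_t^+|$. Now apply \eqref{eq:hlip} and $\eta_{t+1}^2(\eta_t/\eta_{t+1}-1)\le\eta_t^2-\eta_{t+1}^2$, absorbing powers of $|\xi_t|$ into $V_t$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:nets}]
Consider laws with bounded support and a bounded density that is bounded below near zero. Surjective linear maps preserve this class, by integration over fibers. So does $\sigma$, a bi-Lipschitz bijection fixing zero. The constants are uniform over a compact set of full-rank weights. If $\phi$ has density $q$, the density of $Z_\theta$ lies between $pq(z)$ and $q(z)+q(-z)$. This proves item 3, and item 1 is immediate.

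Each preactivation has a bounded density and is locally Lipschitz in $\theta$. So, outside an event of probability $O(r)$, all weights within distance $r$ of $\theta$ have the same activation pattern. For a fixed pattern, $J_\theta$ is polynomial in $\theta$. This proves item 2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
For $t<\nu$, \eqref{eq:floor} gives $\E_t|a_{t+1}|^2\le|a_t|^2-4\lambda\eta_t|a_t|+D^2\eta_t^2$. Sum this inequality, and use $|\theta_{t+1}-\theta_t|\le D\eta_t|a_t|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
The stationary density is $\Prob(Z>\xi)/\E|Z|$ for $\xi>0$ and $\Prob(Z<\xi)/\E|Z|$ for $\xi<0$ \citep{borovkov}. To verify this, note that the masses crossing a level $x\ge0$ upwards and downwards both equal
\[
\frac1{\E|Z|}\int_0^\infty\Prob(Z<-y)\,\Prob(Z>x+y)\,dy.
\]
Negative levels are symmetric. Thus $\Prob(\pm\xi>0)=\E Z_\pm/\E|Z|$ and $\E\xi_\pm=\E Z_\pm^2/(2\E|Z|)$. Substitute these into \eqref{eq:flow}. Under the noise condition, both $|\E Z|/\E|Z|$ and $|\E\sign Z|$ are at most $1-2p$, which gives the last claim.
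\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $\eta_0$ and $\delta_n$ are smaller than a suitable constant, and that $\tau_T\le\log n$. Otherwise the bound is trivial. Apply Lemma~\ref{lem:cor} to $g=IJ_\theta\xi$, so that $F_g=F$.

\textbf{Step 1: Concentration along the path.} Let $f$ be admissible. We claim that, with probability at least $1-1/n$,
\begin{equation}\label{eq:conc}
|\widehat\E f(\xi,\theta)-\E f(\xi,\bar\theta)|\le CV(\xi)^2\big(\delta_n+|\theta-\bar\theta|\big)
\end{equation}
for all $\xi$, all $\bar\theta$ on the path, and all $|\theta-\bar\theta|\le1/(2D)$. For $n=\infty$ this is admissibility. For $V(\xi)\ge n$ it follows from $|f|\le CV$.

The path has length at most $C\log n$. So the remaining pairs $(\xi,\bar\theta)$ have a $1/n$-net of size $n^C$ in the metric $\rho+|\cdot|$. Let $(\xi',\theta')$ be a nearest net point, and let $r$ be the least multiple of $1/n$ with $r\ge1/n+|\theta-\bar\theta|$. The left side of \eqref{eq:conc} is at most
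\[
|(\widehat\E-\E)f(\xi',\theta')|+(\widehat\E+\E)\osc_rf(\xi',\theta').
\]
A random vector $W$ with $|W|\le M$ satisfies $\E|(\widehat\E-\E)W|\le M/\sqrt n$ in any dimension. McDiarmid's inequality and a union bound over the net and the values of $r$ now prove \eqref{eq:conc}.

Condition on a sample satisfying \eqref{eq:conc} for $\Psi$, $I$ and $\ip{\hat\xi}{Z_\theta}_-$. This discards probability at most $3/n$. For the last two functions we may take $|\xi|\le1$, by scale invariance. By \eqref{eq:floor}, there is a constant $0<r_0\le1/(2D)$ such that $\widehat\E\ip{u}{Z_\theta}_-\ge\lambda$ for all unit $u$ and all $\theta$ within $r_0$ of the path.

\textbf{Step 2: The output layer.} Put $\Delta_t=|\theta_t-\bar\theta(\tau_t)|$ and
\[
\nu=T\wedge\inf\{t:\Delta_t>r_0\text{ or }|a_t|>a_*\}.
\]
Before $\nu$, a step of $\theta_t$ has length at most $D\eta_0a_*<1/(2D)$. So Lemma~\ref{lem:step} applies, and \eqref{eq:mom} gives $\E[V_t^4;t\le\nu]\le C$. By Markov's inequality,
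\[
\Prob(|a_\nu|>a_*)\le C\sum_{t=1}^T\eta_t^4\le C\eta_0^2\tau_T .
\]
Let $\Lambda=\sum_{t<\nu}\eta_t^2V_t^2$. Inequality \eqref{eq:mom} also gives
\[
cV_t^2\le(V_t^2-V_{t+1}^2)+(V_{t+1}^2-\E_tV_{t+1}^2)+C.
\]
Multiply by $\eta_t^2$ and sum over $t<\nu$. The first terms contribute at most $\eta_0^2$, since the stepsizes are non-increasing. The second terms form a martingale with variance at most $C\eta_0^2\tau_T$. Hence, outside an event of probability $C\eta_0^2\tau_T$,
\begin{equation}\label{eq:good}
|a_\nu|\le a_*\qquad\text{and}\qquad\Lambda\le C(1+\tau_T).
\end{equation}

\textbf{Step 3: The hidden layers.} Since $F$ is bounded and Lipschitz,
\[
\bar\theta(\tau_{t+1})-\bar\theta(\tau_t)=\eta_t^2F(\bar\theta(\tau_t))+O(\eta_t^4).
\]
Subtract this from \eqref{eq:step}, sum, and apply \eqref{eq:conc} to $\Psi_t=\Psi(\xi_t,\theta_t)$. For $t\le\nu$ we obtain
\[
\Delta_t\le Q+C\sum_{j<t}\eta_j^2V_j^2(\delta_n+\Delta_j),
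\]
where
\[
Q=\max_{t\le\nu}\Big|\sum_{j<t}\eta_j^2(\Psi_j-\E_j\Psi_j)\Big|+\sum_{j<\nu}|r_j|+C\max_{t\le\nu}\eta_t^2V_t+C\eta_0^2\tau_T.
\]
Use Doob's inequality for the first term and \eqref{eq:step} for the second. Bound the third by $C(\sum_{t\le\nu}\eta_t^4V_t^2)^{1/2}$. This gives $\E Q\le C\eta_0(1+\tau_T)$. The discrete Gr\"onwall inequality gives $\max_{t\le\nu}\Delta_t\le(Q+\delta_n)e^{C\Lambda}$. On \eqref{eq:good}, either $\nu=T$ or $\Delta_\nu>r_0$. In both cases,
\[
1\wedge\max_{t\le T}\Delta_t\le r_0^{-1}(Q+\delta_n)e^{C(1+\tau_T)}.
\]
Taking expectations proves the second bound of the theorem.

\textbf{Step 4: The errors.} By \eqref{eq:conc} for $I$ and by \eqref{eq:flip},
\[
|\err(w_t)-\widehat\err(w_t)|\le C(\delta_n+1\wedge\Delta_t).
\]
This proves the first bound. For the third, append to $\theta$ a coordinate that starts at zero and does not affect $\phi$. Append to $g$ the admissible coordinate $\E I(\xi,\theta)$. The new coordinate of $\theta_T$ is $\sum_{t<T}\eta_t^2\err(w_t)$, and the new coordinate of $F_g$ is $\cR$. Steps 1--3 apply to this enlarged recursion. \qed

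\subsection{Proof of Theorem~\ref{thm:law}}

For the data of Section~\ref{sec:learn}, put $\beta=\E|X_1|/2$. Since $\E X_1^2=1$ and $\E X_1^4\le3$, we have $1/(2\sqrt3)\le\beta\le1/2$. For a unit vector $u$, rotational invariance gives
\begin{equation}\label{eq:chow}
\E[\mathbf 1\{Y\ip{u}{X}\le0\}YX]=\tfrac12\E[(Y-\sign\ip{u}{X})X]=\beta(\mu v_*-u).
\end{equation}
Also, the density of $YX$ lies between $2p$ and $2$ times that of $X$. Constants now depend on $d,p,D$. After Step 1 they may also depend on the schedule and the initial point.

\textbf{Step 1: Normalization.} Put $v_t=\theta_t/|\theta_t|$, $\xi_t=a_t/(\eta_t|\theta_t|)$ and $\gamma_t=\eta_t^2$. In this proof $Z_t=Y\ip{v_t}{X}$. Then
\[
\xi_{t+1}=\frac{\eta_t}{\eta_{t+1}\ell_t}\,\xi_t^+,\qquad v_{t+1}=\frac{v_t+\gamma_t\xi_tI_tYX}{\ell_t},\qquad \ell_t=|v_t+\gamma_t\xi_tI_tYX|.
\]
On a mistake, let $z=\eta_t|\xi_t|$ and $z'=\eta_t|Z_t|$. If $z,z'<1$, then $\ell_t\ge1-zz'>0$, so
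\[
\eta_{t+1}|\xi_{t+1}|\le\frac{|z-z'|}{1-zz'}\le\max\{z,z'\}.
\]
By induction, $\eta_t|\xi_t|\le\sqrt{d+2}\,\eta_*$ for all $t$. For small $\eta_*$, the pair $(\xi_t,v_t)$ therefore satisfies \eqref{eq:rec} with $g=IJ_v\xi$ and $J_v=YX-\ip{v}{YX}v$. Assumption~\ref{as:feat} holds with $U$ the unit sphere, and Lemma~\ref{lem:step} applies at every step. In particular, $\sup_t\E V_t^4<\infty$. Since $\sum_t\eta_t^4<\infty$, it follows that $\eta_tV_t\to0$ almost surely. Hence $u_t-v_t\to0$.

\textbf{Step 2: Convergence.} Let $x=\ip{v_*}{v}=\cos\psi$. By \eqref{eq:chow}, both $\E[J_v;Z<0]$ and $\E[J_v;Z>0]$ equal $\beta\mu(v_*-xv)$. Also $\E|Z|=2\beta$. Integrating in polar coordinates over the two wedges where the halfspaces disagree gives
\[
\E[Z|Z|]=\mu\Big(1-\frac4\pi\int_0^\psi\sin^2y\,dy\Big)=\frac{2\mu}\pi\big(\arcsin x+x\sqrt{1-x^2}\big).
\]
Proposition~\ref{prop:closed} now yields
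\begin{equation}\label{eq:neuron}
F(v)=b(x)(v_*-xv),\qquad b(x)=\frac{\mu^2}{2\pi}\big(\arcsin x+x\sqrt{1-x^2}\big).
\end{equation}
By \eqref{eq:step}, $x_{t+1}=x_t+\gamma_tb(x_t)(1-x_t^2)+\epsilon_t$, where $\sum_t\epsilon_t$ converges almost surely. Indeed, this series consists of an $L^2$-bounded martingale, an absolutely summable remainder, and a telescoping term in $u_t-v_t$.

The increments of $x_t$ tend to zero. An interval on which the drift has a fixed sign can therefore be crossed against that sign only finitely often. So $x_t$ converges. If $\sum_t\gamma_t=\infty$, the limit is a zero of the drift, and so $x_\infty\in\{-1,0,1\}$.

\textbf{Step 3: Excluded limits.} Let $\omega=v_*$ if $\sum_t\gamma_t=\infty$. Otherwise let $\omega$ be a unit vector orthogonal to $v_*$. Both assertions about $x_\infty$ follow if the event $\mathcal E=\{\ip{\omega}{v_t}\to0\}$ has probability zero.

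By \eqref{eq:neuron}, $\ip{\omega}{F(v)}$ equals $\ip{\omega}{v}$ times a coefficient that lies in $[0,1]$ in the first case and in $[-1,0]$ in the second. Put $y_t=A_t\ip{\omega}{u_t}$, where $A_t=1$ in the first case and $A_t=\prod_{j<t}(1-\gamma_j)^{-1}$ in the second. Then $1\le A_t\le C$, and
\begin{equation}\label{eq:y}
y_{t+1}=k_ty_t+\gamma_tN_t+r_t'.
\end{equation}
Here $k_t\in[1,2]$ is known at time $t$, $\E_tN_t=0$, $|N_t|\le CV_t$, and $r_t'$ obeys the bound in \eqref{eq:step}.

We need two lower bounds:
\begin{equation}\label{eq:var}
\E_tN_t^2\ge p\,\xi_t^2(1-\ip{\omega}{v_t}^2),\qquad \E_t\xi_{t+1}^2\ge c.
\end{equation}
Let $\omega_\perp$ be the part of $\omega$ orthogonal to $v_t$. Then $\ip{\omega}{\Psi}$ is $I_t\xi_t\ip{\omega_\perp}{YX}$ plus a function of $Z_t$. If $YX$ were uniform, the first summand would have conditional mean zero given $Z_t$, and second moment $\xi_t^2|\omega_\perp|^2/2$. The true law dominates $2p$ times the uniform law, which gives the first bound. The second holds because a mistake has probability at least $p$, the variable $Z_t$ has a bounded density, and $\kappa_t\ge1/2$.

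Fix $K_0$. Condition on a history up to time $t$ with $V_t\le K_0$. Below, constants may depend on $K_0$, and $o(\cdot)$ refers to $t\to\infty$, uniformly over such histories. By \eqref{eq:mom}, $\E V_j^4\le C$ for $j\ge t$. Put $\sigma^2=\sum_{j\ge t}\gamma_j^2=o(1)$. Assumption~\ref{as:step} gives $\sigma^2\ge c\eta_t^3$, so $\gamma_t=o(\sigma)$. Define
\[
M=\sup_{k\ge t}\Big|\sum_{j=t}^{k}\gamma_jN_j\Big|,\qquad S=\sum_{j\ge t}|r_j'|+\sup_{j\ge t}\gamma_j|N_j|.
\]
Burkholder's and Minkowski's inequalities give $\E M^4\le C\sigma^4$. Also,
\[
(\E S^2)^{1/2}\le C(\gamma_t+\sigma^2)+C\Big(\sum_{j\ge t}\gamma_j^4\Big)^{1/4}=o(\sigma).
\]
On $\mathcal E$ we have $\sup_{j\ge t}|y_j|\le2M+S$. To see this, follow \eqref{eq:y} from time $j$ until $y$ reaches or crosses zero, or to infinity, and use $k_j\ge1$.

Let $\Gamma$ be a large constant, and suppose $\Prob(\mathcal E)\ge1-\Gamma^{-4}$. Let $\nu=\inf\{j\ge t:|y_j|\ge\Gamma\sigma\}$. The preceding bounds give $\Prob(\nu<\infty)\le C\Gamma^{-4}+o(1)$, and in particular $\nu>t$. Thus $|y_{j\wedge\nu}|\le2\Gamma\sigma+S$. On $\mathcal E\cap\{\nu=\infty\}$ this stopped process tends to zero. Hence
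\begin{equation}\label{eq:upper}
\limsup_{j\to\infty}\E y_{j\wedge\nu}^2\le(C\Gamma^{-2}+o(1))\sigma^2.
\end{equation}
On the other hand, $|\ip{\omega}{v_j}|\le\Gamma\sigma+C\gamma_tV_j$ for $j<\nu$. By \eqref{eq:var} and the Cauchy--Schwarz inequality, for $j>t$,
\[
\E[N_j^2;j<\nu]\ge c-C\,\Prob(\nu<\infty)^{1/2}-o(1).
\]
Square \eqref{eq:y} and sum up to $\nu$. The cross terms containing $r_j'$ total at most $2S(2\Gamma\sigma+S)$ in absolute value, which has mean $o(\sigma^2)$. Since $k_j\ge1$,
\[
\liminf_{j\to\infty}\E y_{j\wedge\nu}^2\ge(c-C\Gamma^{-2}-o(1))\sigma^2.
\]
For large $\Gamma$ and then large $t$, this contradicts \eqref{eq:upper}.

We have shown that $\E_t\mathbf 1_{\mathcal E}<1-\Gamma^{-4}$ whenever $t$ is large and $V_t\le K_0$, where $\Gamma$ depends on $K_0$. By Fatou's lemma, $\liminf_tV_t<\infty$ almost surely. By L\'evy's zero-one law, $\E_t\mathbf 1_{\mathcal E}\to1$ on $\mathcal E$. Taking a union over integer $K_0$ gives $\Prob(\mathcal E)=0$.

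\textbf{Step 4: The test error.} Almost surely $\xi_t\ne0$ for $t\ge1$, and
\[
\xi_{t+1}-\xi_t=I_tZ_t+O(\eta_tV_t),\qquad \E_t[I_tZ_t]=\beta(\mu x_t-\sign\xi_t),
\]
by \eqref{eq:rec} and \eqref{eq:chow}. The moment bound gives $\xi_T/T\to0$ almost surely. The martingale law of large numbers therefore gives $T^{-1}\sum_{t<T}\sign\xi_t\to\mu x_\infty$. Finally,
\[
\err(w_t)=\frac12-\frac\mu\pi\sign(\xi_t)\arcsin x_t\qquad(t\ge1).
\]
Averaging proves the formula in the theorem. The function $x\arcsin x$ attains its maximum $\pi/2$ only at $x=\pm1$, and $(1-\mu^2)/2=2p(1-p)$. \qed

\subsection{Proof of Theorem~\ref{thm:wide}}

Here $c,C$ depend only on $p$. Write $L=H-1$, $W=W_L\cdots W_1$ and $G=W_LW_L^\top$. Expectations are over $\xi\sim\pi_\theta$ and an independent example. By Lemma~\ref{lem:erg}, $\E[f(\xi^+)-f(\xi)]=0$ for every $f$ of polynomial growth. We call this the \emph{stationarity of $f$}.

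\textbf{Step 1: The layers stay well conditioned.} By Proposition~\ref{prop:nets} and Lemma~\ref{lem:cor}, the flow exists locally at full-rank weights. The chain rule gives $\dot W_jW_j^\top=W_{j+1}^\top\dot W_{j+1}$. So, as for gradient flow \citep{ach}, the relations $W_jW_j^\top=W_{j+1}^\top W_{j+1}$ are preserved. Hence $(W_L\cdots W_j)(W_L\cdots W_j)^\top=G^{L-j+1}$. Stationarity of $\xi\xi^\top$ gives
\[
\dot G=\E[I(\xi Z^\top+Z\xi^\top)]=-\E[IZZ^\top],\qquad\text{so}\qquad -G^L\preceq\dot G\preceq0.
\]
The eigenvalues of $G$ thus lie in $[1-\tau,1]$, and the flow exists up to $\tau=1/(2H)$. On this interval the eigenvalues of $WW^\top$ lie in $[1/2,1]$, and $\|G^{-k}-\mathrm{Id}\|\le\delta:=2H\tau$ for $0\le k\le L$.

\textbf{Step 2: The motion of the row space.} Define
\[
R=|W^\top\xi|,\qquad \chi=\ip{W^\top\xi}{v_*}/R,\qquad b_k=\ip{\xi}{G^{-k}Wv_*}.
\]
Since $|G^{L/2}\xi|=R$ and $|G^{-L/2}Wv_*|=\sqrt s$, we have
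\begin{equation}\label{eq:bk}
\chi^2\le s,\qquad |b_k-R\chi|\le\delta R\sqrt s\qquad(0\le k\le L).
\end{equation}
Now $1-s=\min_z|v_*-W^\top z|^2$, with minimizer $z_*=G^{-L}Wv_*$. Let $v_\perp=v_*-W^\top z_*$. Then $\dot s=2\ip{z_*}{\dot Wv_\perp}$. Since $W_1v_\perp=0$, \eqref{eq:chow} gives
\[
\dot Wv_\perp=W_L\cdots W_2\,\dot W_1v_\perp=\beta\mu(1-s)\,G^{L-1}\E\xi .
\]
Therefore
\begin{equation}\label{eq:sdot}
\dot s=2\beta\mu(1-s)\,\E b_1.
\end{equation}

\textbf{Step 3: Four stationarity relations.} The increment of $b_L$ along the chain is $IY\ip{X}{W^\top z_*}$. Given $\xi$, it has mean $\beta(\mu s-\chi)$ and second moment at most $s$. Also, $I\ip{\xi}{Z}$ has conditional mean $-\beta R(1-\mu\chi)$, and $\E|Z|^2\le m$. Stationarity of $b_L$, $b_L^2$ and $|\xi|^2$ thus gives
\begin{equation}\label{eq:three}
\E\chi=\mu s,\qquad \mu s\,\E b_L\ge\E[b_L\chi]-Cs,\qquad \E R\le Cm.
\end{equation}
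For the fourth relation, let $Z_\perp$ be the part of $Z$ orthogonal to $\xi$. Then
\[
|\xi+Z|-|\xi|\ge\ip{\hat\xi}{Z}+\frac{|Z_\perp|^2}{2(|\xi|+|Z|)}.
\]
Each of the $m-1$ orthonormal coordinates of $Z_\perp$ has conditional mean absolute value at least $\sqrt2\beta$. Hence $\E[|Z_\perp|\mid\xi]\ge c\sqrt m$. A mistake has probability at least $p$ given $(\xi,X)$, and $|Z|,|Z_\perp|$ do not depend on $Y$. Stationarity of $|\xi|$ and the Cauchy--Schwarz inequality therefore give
\[
1\ge-\E[I\ip{\hat\xi}{Z}]\ge\frac p2\,\E\frac{|Z_\perp|^2}{|\xi|+|Z|}\ge c\,\E\frac{m}{|\xi|+\sqrt m}.
\]
Since $|\xi|\le\sqrt2R$, we obtain
\begin{equation}\label{eq:four}
\E\frac1{R+\sqrt m}\le\frac Cm,\qquad \Prob(R\le\sqrt m)\le\frac C{\sqrt m}.
\end{equation}

\textbf{Step 4: The drift is positive.} By \eqref{eq:bk}, \eqref{eq:three}, \eqref{eq:four} and the Cauchy--Schwarz inequality,
\[
\mu^2s^2\le\frac Cm\,\E[(R+\sqrt m)\chi^2]\le\frac Cm\Big(2\E[R\chi^2]+s\sqrt m\,\Prob(R\le\sqrt m)\Big).
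\]
So $\E[R\chi^2]\ge cms^2-Cs$. By \eqref{eq:bk}, $b_L\chi\ge\frac12R\chi^2-\frac12\delta^2sR$. While $s>0$, \eqref{eq:three} then gives
\[
\E b_L\ge cms-C-C\delta^2m.
\]
Moreover, $|\E b_1-\E b_L|\le C\delta m\sqrt s$. By Young's inequality and \eqref{eq:sdot}, there are $c_1,C_1>0$ depending only on $p$ such that
\[
\dot s\ge(1-s)\big[2c_1ms-C_1(1+mH^2\tau^2)\big].
\]

\textbf{Step 5: Integration.} Let $s_0=s(\theta_0)$. If $s_0=1$, then $s\equiv1$ by \eqref{eq:sdot}. Otherwise $s<1$ throughout, and we consider the condition
\begin{equation}\label{eq:boot}
c_1ms>C_1(1+mH^2\tau^2).
\end{equation}
It holds at $\tau=0$ if $K$ is large. Up to its first failure, $\dot s\ge c_1ms(1-s)$, so $s/(1-s)\ge s_0e^{c_1m\tau}$. Since $m\ge ms_0\ge KH$, this implies
\[
ms\ge\tfrac12\min\{m,\ ms_0e^{c_1m\tau}\}\ge\tfrac12\min\{m,\ K+\tfrac12c_1^2K^2mH^2\tau^2\}.
\]
For large $K$ and $\tau\le1/(KH)$, this gives the strict inequality \eqref{eq:boot} again. So \eqref{eq:boot} never fails on $[0,\tau_*]$, and $1-s\le s_0^{-1}e^{-c_1m\tau}\le me^{-m\tau/K}$.

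Finally, $\cR=p+\frac\mu\pi\E\arccos\chi$ and $\arccos\chi\le\pi\sqrt{(1-\chi)/2}$. Jensen's inequality and $\E\chi=\mu s$ give
\[
\cR\le p+\sqrt{(1-\mu s)/2}\le p+\sqrt{p+1-s}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:sep}}

The path in Theorem~\ref{thm:wide} is compact and has full-rank layers. By Proposition~\ref{prop:nets}, Theorem~\ref{thm:main} applies whenever $\tau_T\le\tau_*$, with $D$ independent of $t_0$ and $n$. Its bound tends to zero uniformly over such $T$.

If $\alpha\le1/2$, then $\tau_\infty=\infty$, so the chosen $T$ is finite and $\tau_T\to\tau_*$. The first estimate follows from Theorem~\ref{thm:wide} and the continuity of $s$. The second follows from the bound on $\cR$, Jensen's inequality and
\[
\int_0^\infty\min\{1,me^{-m\tau/K}\}\,d\tau=\frac{K(1+\log m)}m .
\]

If $\alpha>1/2$, then $\tau_\infty\to0$ as $t_0\to\infty$. Letting $T\to\infty$ in Theorem~\ref{thm:main} gives $\sup_t|\theta_t-\theta_0|=o_P(1)$, and the claim follows from the continuity of $s$. \qed

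\end{document}
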